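\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\KL}{D_{KL}}

\title{Gram--Schmidt gives a short proof of the\\ deep kernel machine limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful theory of wide deep models should let the labels shape the hidden
layers. Yang et al.\ (2023) obtained such a theory for deep Gaussian processes
(DGPs) by copying the labels in proportion to the width. In their limit, the
posterior features are independent Gaussians whose covariances maximise the
deep kernel machine (DKM) objective. However, their derivation needs Wishart
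asymptotics for the covariances and a separate variational argument for
Gaussianity. We show that a single change of variables, Gram--Schmidt
orthogonalisation, gives both. At finite width it splits the posterior into a
triangular factor, whose log-density is $N$ times the DKM objective plus a fixed
function, and an independent orthogonal factor that does not depend on the model
or the data. One inequality handles the first factor and the law of large numbers
handles the second. The proof is self-contained, and it describes all the
features at once: each layer is an IID Gaussian sample multiplied by one matrix
that tends to the identity.
\end{abstract}

\section{Introduction}

Deep models owe much of their value to the way their hidden layers adapt to the
task. In the usual infinite-width limit of a Bayesian neural network (BNN) or a
DGP, this adaptation is lost, because the prior alone fixes the Gram matrix of
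each layer \citep{neal,pleiss}.

\citet{yang} restored it by letting the number of copies of the labels grow with
the width, which they call the Bayesian representation learning limit. Their main
result concerns DGPs and has two parts. First, the posterior over Gram matrices
collapses onto the maximiser of the DKM objective, provided that the maximiser is
unique. Second, the posterior features become independent zero-mean Gaussians,
with the optimal Gram matrices as their covariances.

The original derivation treats these parts by unrelated methods. It integrates
the features out to study the Gram matrices, and then recovers them by solving a
constrained variational problem. We avoid this round trip by keeping the features
and changing their coordinates. In Gram--Schmidt coordinates, the Jacobian
supplies the term that turns the log-density of the features into the DKM
objective. The remaining coordinates have the same law as they have for a matrix
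of white noise, which explains the Gaussian limit.

\section{Contributions}

\begin{itemize}
\item We factorise the DGP posterior exactly, at finite width, using polar
coordinates (Sec.~\ref{sec:factor}). This gives the DKM objective without the
Wishart density or the multivariate Gamma function.
\item We prove concentration by comparing the posterior with the posterior at one
fixed width (Sec.~\ref{sec:gram}). This needs no tail estimates or large
deviation theory.
\item We read Gaussianity and independence off the same factorisation
(Sec.~\ref{sec:features}). This removes the variational argument altogether.
\item We note that the proof also covers the standard limit and objectives with
several maximisers (Sec.~\ref{sec:other}).
\end{itemize}

\section{Related work}

The limit, the objective and the result are due to \citet{yang}. Our contribution
is the proof, which relates to four lines of work.

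First, there is the original derivation. It expands the Wishart density and its
normaliser (their Sec.~4 and App.~C), applies a Laplace argument (App.~D), and
optimises an evidence lower bound with a matrix of Lagrange multipliers (App.~E).
We keep the idea of comparing two superlevel sets from their App.~D. As written,
that appendix needs two repairs. Its tail bound contains the integral of
$\prod_\ell|G_\ell|^{-(P+1)/2}$ over the complement of a superlevel set, and this
integral is infinite. It also infers from uniqueness that near-maximisers are
close to the maximiser, which requires a compactness argument. Their App.~E is
formal: it manipulates the logarithm of a Dirac delta and relaxes an exact
constraint to a constraint on expectations. Our proof includes the two repairs
and does not need App.~E.

Second, there are rigorous large deviation principles for the kernels and outputs
of wide neural networks \citep{macci,andreis,papagiannouli}. These build a rate
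function layer by layer and then reweight it by the likelihood. They apply to
nonlinear BNNs, which we do not treat. For the DGP result, this route requires
Cram\'er's theorem, a rule for composing large deviation principles and
Varadhan's lemma, followed by a further argument for the law of individual
features.

Third, triangular factors and rotations are familiar in deep Bayesian models.
\citet[App.~D.2]{aitchison} showed that DGP posteriors are invariant under
rotations of the features. \citet{ober} used the Bartlett decomposition to design
approximate posteriors over Gram matrices. \citet{bassetti} used Cholesky factors
of Wishart matrices to represent deep linear networks exactly.

Fourth, our tools are classical. Lemma~\ref{lem:gs} is the change of variables
behind the decomposition of \citet{bartlett}; see also
\citet[Theorem~2.1.13]{muirhead}. The inequality in Sec.~\ref{sec:gram} is the
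usual argument for Gibbs measures at low temperature \citep[e.g.][]{hwang}.
Gram--Schmidt is a standard way to compare random orthogonal and Gaussian
matrices \citep{jiang}. One could also assemble a proof from the Wishart density,
a Laplace argument, uniqueness of the invariant measure on orthogonal frames, and
a Gaussian approximation theorem for such frames \citep{diaconis}. Here,
Lemma~\ref{lem:gs} and the law of large numbers replace three of those four
ingredients, and we prove the lemma in full.

\section{Results}

We first recall the model. There are $P$ inputs $X$, with a fixed Gram matrix
such as $G_0=XX^T/\nu_0$, and $L$ hidden layers. Layer $\ell$ has features
$F_\ell\in\R^{P\times N_\ell}$, with columns $f^\ell_\lambda$. Under the prior,
given the earlier layers,
\begin{equation}
f^\ell_1,\dots,f^\ell_{N_\ell}\overset{\text{IID}}{\sim}\Nc(0,K_\ell),
\qquad K_\ell=K(G_{\ell-1}),
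\qquad G_\ell=\tfrac1{N_\ell}F_\ell F_\ell^T,
\end{equation}
where $K(\cdot)$ is the kernel function. The labels $Y$ have likelihood
$p(G_L)=\mathrm{P}(Y\mid G_L)$. We condition on $N$ copies of the labels, denoted
$\tilde Y$, so the likelihood becomes $p(G_L)^N$. The widths are
$N_\ell=N\nu_\ell$, with $\nu_\ell>0$ fixed, and $N\to\infty$ through values for
which every $N_\ell$ is an integer and at least $P$. The DKM objective is defined
on tuples $G=(G_1,\dots,G_L)$ of positive definite matrices by
\begin{equation}
\Lc(G)=\log p(G_L)-\sum_{\ell=1}^L\nu_\ell D_\ell,
\end{equation}
where
\begin{equation}\label{eq:kl}
D_\ell=\KL\big(\Nc(0,G_\ell)\,\|\,\Nc(0,K_\ell)\big)
=\tfrac12\big(\Tr(K_\ell^{-1}G_\ell)+\log|K_\ell|-\log|G_\ell|-P\big).
\end{equation}

We make the regularity conditions explicit.
\begin{itemize}
\item[(A1)] $K(G_0)$ is positive definite, and $K$ maps positive definite
matrices continuously to positive definite matrices.
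\item[(A2)] $p$ is continuous, positive and bounded on positive definite matrices.
\end{itemize}
Appendix~\ref{app} checks these for the kernels and likelihoods of \citet{yang},
and explains how to drop boundedness.

\begin{theorem}\label{thm}
Under (A1) and (A2), $\Lc$ attains its maximum $\Lc^*$. Suppose that it does so
at just one point, $G^*$. Then, as $N\to\infty$:
\begin{enumerate}
\item[(i)] The posterior density of the Gram matrices satisfies
$\frac1N\log\mathrm{P}(G\mid X,\tilde Y)\to\Lc(G)-\Lc^*$ for every $G$.
\item[(ii)] The posterior over $G$ converges weakly to the point mass at $G^*$.
\item[(iii)] Any fixed finite collection of features, from one layer or several,
converges in distribution under the posterior to independent Gaussians,
$f^\ell_\lambda\sim\Nc(0,G_\ell^*)$. More strongly, an exact posterior sample can
be written as
\[
f^\ell_\lambda=A_\ell\,g^\ell_\lambda\qquad\text{for all }\ell\text{ and }\lambda,
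\]
where the $g^\ell_\lambda\sim\Nc(0,G_\ell^*)$ are independent and each random
$P\times P$ matrix $A_\ell$ tends to $I$ in probability.
\end{enumerate}
\end{theorem}

The next three subsections give the whole proof.

\subsection{Gram--Schmidt factorises the posterior at finite width}
\label{sec:factor}

Let $\Tc$ be the set of lower triangular $P\times P$ matrices with positive
diagonal. The map $T\mapsto TT^T$ is a diffeomorphism from $\Tc$ onto the
positive definite matrices, and its inverse is the Cholesky factorisation,
$\chol$. For $n\ge P$, almost every $F\in\R^{P\times n}$ has independent rows.
Applying Gram--Schmidt to those rows gives a unique factorisation
\begin{equation}
F=TU,\qquad T\in\Tc,\qquad UU^T=nI,
\end{equation}
and then $\frac1nFF^T=TT^T$.

\begin{lemma}\label{lem:gs}
There are a constant $c_n>0$ and a probability measure $\mu_n$ such that, in these
coordinates, Lebesgue measure on $\R^{P\times n}$ is
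\[
dF=c_n\prod_{i=1}^P T_{ii}^{\,n-i}\;dT\;\mu_n(dU).
\]
\end{lemma}

\begin{proof}
Write $x_i$ and $u_i$ for the rows of $F$ and $U$. Fixing $x_1,\dots,x_{i-1}$
fixes $u_1,\dots,u_{i-1}$, and
\[
x_i=\sum_{j<i}T_{ij}u_j+T_{ii}u_i.
\]
Up to a scale factor $\sqrt n$, the $T_{ij}$ with $j<i$ are Cartesian coordinates
on the span of the earlier rows, and $(T_{ii},u_i)$ are polar coordinates on its
orthogonal complement. That complement has dimension $n-i+1$, so
\[
dx_i=c_{n,i}\,T_{ii}^{\,n-i}\,dT_{i1}\cdots dT_{ii}\;
\sigma(du_i\mid u_1,\dots,u_{i-1}),
\]
where $\sigma$ is the uniform distribution on its sphere of radius $\sqrt n$.
No $\sigma$ depends on $T$. Taking the product over $i$ and using Tonelli's
theorem gives the claim, with $\mu_n$ the product of the $\sigma$'s.
\end{proof}

Now write $F_\ell=T_\ell U_\ell$ in every layer, so $G_\ell=T_\ell T_\ell^T$. We
regard $\Lc$ as a continuous function of $T=(T_1,\dots,T_L)\in\Tc^L$. By Bayes'
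rule, the posterior density of the features is proportional to
\begin{equation}\label{eq:bayes}
p(G_L)^N\prod_{\ell=1}^L|K_\ell|^{-N_\ell/2}
\exp\!\big(-\tfrac{N_\ell}{2}\Tr(K_\ell^{-1}G_\ell)\big),
\end{equation}
which involves only $T$. The Jacobian for layer $\ell$ is proportional to
\begin{equation}\label{eq:jac}
\prod_i(T_\ell)_{ii}^{\,N_\ell-i}=|G_\ell|^{N_\ell/2}\prod_i(T_\ell)_{ii}^{-i}.
\end{equation}
By Eq.~\eqref{eq:kl}, the factor $|G_\ell|^{N_\ell/2}$ combines with the $\ell$th
factor of Eq.~\eqref{eq:bayes} to give a constant times $e^{-N_\ell D_\ell}$.
The posterior is therefore exactly
\begin{equation}\label{eq:factor}
\boxed{\;\rho_N(dT)\,\prod_{\ell=1}^L\mu_{N_\ell}(dU_\ell),
\qquad \rho_N(dT)=\frac{1}{Z_N}\,e^{N\Lc(T)}\,w(T)\,dT,\;}
\end{equation}
where $w(T)=\prod_{\ell,i}(T_\ell)_{ii}^{-i}$ does not depend on $N$. The
normaliser $Z_N$ is finite, since it is a constant multiple of the prior
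expectation of the bounded function $p(G_L)^N$.

\subsection{The Gram matrices concentrate at the maximum of the DKM objective}
\label{sec:gram}

We first check that every superlevel set $\{\Lc\ge c\}\subset\Tc^L$ is compact.
Put $B_\ell=\chol(K_\ell)^{-1}T_\ell\in\Tc$. Then Eq.~\eqref{eq:kl} becomes a sum
of nonnegative terms,
\begin{equation}
2D_\ell=\sum_{i>j}(B_\ell)_{ij}^2
+\sum_i\big((B_\ell)_{ii}^2-1-\log(B_\ell)_{ii}^2\big).
\end{equation}
On $\{\Lc\ge c\}$ we have $\nu_\ell D_\ell\le\log\sup p-c$. So the entries of
$B_\ell$ are bounded and its diagonal is bounded away from zero, which confines
$B_\ell$ to a compact subset of $\Tc$. By (A1), the recursion
$T_\ell=\chol(K(G_{\ell-1}))B_\ell$ expresses $T$ as a continuous function of
$(B_1,\dots,B_L)$. Hence the closed set $\{\Lc\ge c\}$ lies in a compact set, and
is compact. In particular, $\Lc$ attains its maximum.

Next, fix one admissible value $m$ of $N$. For $N\ge m$, Eq.~\eqref{eq:factor}
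shows that $\rho_N$ is a reweighting of the probability measure $\rho_m$,
\begin{equation}
\rho_N(dT)=\frac{Z_m}{Z_N}\,e^{(N-m)\Lc(T)}\rho_m(dT).
\end{equation}
For $\epsilon>0$, the set $\{\Lc>\Lc^*-\epsilon\}$ is open and nonempty, so it
has mass $a_\epsilon>0$ under $\rho_m$. As $\rho_N$ has total mass one,
\begin{equation}\label{eq:sandwich}
a_\epsilon\,e^{(N-m)(\Lc^*-\epsilon)}\le Z_N/Z_m\le e^{(N-m)\Lc^*}.
\end{equation}
Since $\epsilon$ is arbitrary, $\frac1N\log Z_N\to\Lc^*$. This proves (i), because
neither $w$ nor the Jacobian of $T\mapsto G$ depends on $N$. The lower bound in
Eq.~\eqref{eq:sandwich} also gives
\begin{equation}\label{eq:tail}
\rho_N(\Lc\le\Lc^*-2\epsilon)\le a_\epsilon^{-1}e^{-(N-m)\epsilon}\longrightarrow0.
\end{equation}
Let $T_\ell^*=\chol(G_\ell^*)$, and let $O$ be an open neighbourhood of $T^*$. The
compact set $\{\Lc\ge\Lc^*-1\}\setminus O$ contains no maximiser, so there is an
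$\epsilon>0$ with $\Lc\le\Lc^*-2\epsilon$ everywhere outside $O$. By
Eq.~\eqref{eq:tail}, $T\to T^*$ in probability, which proves (ii).

\subsection{The posterior features are asymptotically independent Gaussians}
\label{sec:features}

Draw $T\sim\rho_N$. Independently, draw matrices $\Xi_\ell\in\R^{P\times N_\ell}$
with IID standard normal entries, and apply Gram--Schmidt to get
$\Xi_\ell=C_\ell U_\ell$. The density of $\Xi_\ell$ depends only on $C_\ell$, so
$U_\ell\sim\mu_{N_\ell}$ by Lemma~\ref{lem:gs}. Thus, by Eq.~\eqref{eq:factor},
\begin{equation}\label{eq:sample}
F_\ell=T_\ell U_\ell=T_\ell\,C_\ell^{-1}\,\Xi_\ell,\qquad \ell=1,\dots,L,
\end{equation}
is an exact sample from the joint posterior. The law of large numbers gives
$C_\ell=\chol(\Xi_\ell\Xi_\ell^T/N_\ell)\to I$ in probability. Let $g_\lambda^\ell$
be the columns of $T_\ell^*\Xi_\ell$, which are independent with law
$\Nc(0,G_\ell^*)$. Then $f_\lambda^\ell=A_\ell g_\lambda^\ell$, where
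\[
A_\ell=T_\ell\,C_\ell^{-1}(T_\ell^*)^{-1}\longrightarrow I
\quad\text{in probability.}
\]
Convergence in distribution of any fixed finite collection follows by Slutsky's
lemma. This proves (iii), and with it Theorem~\ref{thm}. \qed

\subsection{The same factorisation covers related limits}
\label{sec:other}

First, consider the standard limit, in which the labels are not copied. The single
factor $p(G_L)$ can then be absorbed into $w$, and the proof applies with $\Lc$
replaced by $-\sum_\ell\nu_\ell D_\ell$. Its only maximiser is
$G_\ell^*=K(G_{\ell-1}^*)$, which does not involve the labels.

Second, we can condition on any positive definite Gram matrices $G$, optimal or
not. This fixes $T$ in Eq.~\eqref{eq:sample}, so the conditional features are
asymptotically independent with laws $\Nc(0,G_\ell)$.

Third, uniqueness entered the concentration argument only in the last paragraph of
Sec.~\ref{sec:gram}. Without it, we take $O$ to be a neighbourhood of the compact
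set of maximisers, and find that the posterior concentrates on that set. By
Eq.~\eqref{eq:sample}, every subsequential limit of a fixed collection of features
is then a mixture, over maximisers, of the Gaussian laws in (iii).

\section{Conclusion}

We proved the main result of \citet{yang} from one factorisation of the
finite-width posterior. The triangular factor carries all the dependence on the
data, and concentrates at the maximum of the DKM objective. The orthogonal factor
can be taken from white noise, and makes the features Gaussian. The argument
relies on each layer seeing the previous one only through $F_\ell F_\ell^T$. This
holds for DGPs and for linear networks. It does not hold in the extension to
nonlinear BNNs in the appendices of \citet{yang}, where the posteriors are not
Gaussian, and we make no claim about that extension.

\appendix
\section{Kernels and likelihoods covered by the theorem}
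\label{app}

\paragraph{Kernels.}
The objective is defined only when the kernel matrices have full rank, as
\citet{yang} point out, so (A1) adds only continuity. The linear kernel $K(G)=G$
preserves positive definiteness. A positive definite $G$ is the Gram matrix of $P$
distinct points, so the squared exponential kernel preserves it too. For the
arccos kernel, $K(G)$ is proportional to
$\mathbb{E}[\mathrm{relu}(f)\,\mathrm{relu}(f)^T]$ with $f\sim\Nc(0,G)$. This is
positive definite because $f$ has full support. All three kernels are continuous,
and positive combinations of them inherit both properties. The requirement on
$K(G_0)$ is a condition on the inputs; for the squared exponential kernel it says
that they are distinct. The proof is unchanged if each layer has its own kernel.

\paragraph{Likelihoods.}
For regression with $\nu_{L+1}$ outputs and noise variance $\sigma^2>0$,
\[
p(G)=\prod_{\lambda=1}^{\nu_{L+1}}\Nc\big(y_\lambda;0,K(G)+\sigma^2I\big)
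\le(2\pi\sigma^2)^{-P\nu_{L+1}/2},
\]
so (A2) holds. It also holds for $\sigma^2=0$ when $YY^T$ is positive definite,
since $\log p(G)$ then equals a constant minus
$\nu_{L+1}\KL\big(\Nc(0,YY^T/\nu_{L+1})\,\|\,\Nc(0,K(G))\big)$. For classification,
$p(G)=\mathbb{E}\big[q(\chol(K(G))\,\Xi)\big]$, where $\Xi$ is a standard normal
matrix of fixed size and $q$ is the softmax probability of the observed labels.
This lies in $(0,1]$, and is continuous by dominated convergence.

\paragraph{Unbounded likelihoods.}
Boundedness of $p$ served two purposes. It made $Z_m$ finite, and it gave a
maximiser that is well separated, meaning that the supremum of $\Lc$ outside any
neighbourhood of $G^*$ is below $\Lc^*$. For an unbounded $p$, the proof is
unchanged if we assume instead that the posterior exists at some width and that
$\Lc$ has a well separated maximiser. Indeed, the upper bound in
Eq.~\eqref{eq:sandwich} then makes $Z_N$ finite at every larger width. The
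argument of \citet[App.~D]{yang} relies on both of these properties as well.

\end{document}
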